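# The Cost of Staying in an Isolated Polyak–Łojasiewicz Region: Tight Bounds in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In estimation problems with several local solutions, the solution of interest is often the one in whose basin the optimization starts. Varner and Patel proved that their event-driven gradient method stays in an isolated, local Polyak–Łojasiewicz (PL) region and converges linearly there, provided that the isolating neighborhood is very wide. They proposed extending this result to regions of any size. We show that no deterministic method can do so without a bound on the Lipschitz constant of the gradient, and we determine the cost in the plane when such a bound is available. Suppose that the gradient is $L$-Lipschitz, the PL constant is $\mu$, the initial gap is at most $\Delta$, and the isolating neighborhood has width $R$, with all four numbers known. Put $\kappa=L/\mu$ and $\nu=R\sqrt{L/\Delta}$, and let $\kappa$ exceed a constant multiple of $(1+\nu)^2$. For two variables, $\Theta(\kappa^{2/3}(1+\nu)^{-1/3})$ evaluations are necessary and sufficient for a deterministic method to return a point of the region with gap at most $\Delta/2$. The lower bound holds in every dimension $n\ge2$, and it holds for randomized methods up to a factor $\log^2\kappa$.

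**Keywords:** Local Polyak–Łojasiewicz condition · Capture · Lower bounds · Evaluation complexity

**Mathematics Subject Classification:** 90C26 · 90C60 · 65K05

## 1 Introduction

In quasi-likelihood estimation [12] and other non-convex fitting problems, an optimization method is often started from a pilot estimate in order to refine it. A method that leaves the basin of this estimate may lower the objective and still return the wrong answer. One therefore wants a guarantee of *capture*: the method makes progress, and its accepted iterates stay in the basin.

Varner and Patel [10] model a basin as an *isolated, local PL region of size $R$*. This is a compact set on which the PL inequality holds, surrounded by a collar of width $R$ on which the objective is higher. They prove capture and a linear rate for their method when $R\ge10+\overline\alpha\,\overline\delta\,\mathcal G$. Here $\overline\alpha\approx10^{16}$, $\overline\delta$ is an algorithm parameter, and $\mathcal G$ bounds the gradient near the region. They suggest that tuning the parameters could give a similar result for regions of any size [10, §6].

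To see the restriction, take $F(\theta)=(\theta^2-1)^2$. On $[\sqrt{1/2},\sqrt{3/2}]$ we have $\dot F^2\ge8F$, so this interval is an isolated, local PL region. However, the second well limits its size to less than $\sqrt2$, and the result of [10] does not apply to it.

Other capture results, such as the classical capture theorem [2, §1.2] and the trapping results of [7], concern sufficiently small neighborhoods or steps. Small steps do suffice. If the gradient is $L$-Lipschitz, gradient descent with step size $1/L$ is captured by a region of any size and halves the gap in $O(\kappa)$ evaluations, by Polyak's argument [9]. Its rate is optimal for PL functions when the dimension may grow [13]; see [8] for sublevel-set variants, and [14] for stationary points in fixed dimension at least six.

In the plane, much faster methods exist [3, 6, 11]. The method of Hollender and Zampetakis [6] finds an $\epsilon$-stationary point in $O(\sqrt{L\Delta}/\epsilon)$ evaluations, which is optimal for deterministic methods. It therefore reaches gap $\Delta/2$ on a *globally* PL function in $O(\kappa^{1/2})$ evaluations. But it takes long steps, and it need not be captured. Table 1 summarizes the situation.

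**Table 1.** Deterministic evaluations needed to reach gap $\Delta/2$ in the plane, with known constants.

| Setting | Evaluations | Reference |
|---|---|---|
| Global PL inequality | $O(\kappa^{1/2})$ | [6] |
| Isolated region of any size, gradient descent | $O(\kappa)$ | [9] |
| Isolated region of any size, best method | $\Theta(\kappa^{2/3})$ | Corollary 1 |
| Isolated region of relative size $\nu$, with $\kappa\ge c_0(1+\nu)^2$ | $\Theta(\kappa^{2/3}(1+\nu)^{-1/3})$ | Corollary 1 |

How much does capture cost, and how does the cost depend on the size of the region? We give three results.

1. Without a bound on $L$, no deterministic method that minimizes a quadratic is captured by regions of every size. Capture at a given size $R$ requires $\Omega(1/R)$ objective evaluations, however many gradients are used (Proposition 1).
2. With all constants known, $n\ge2$ and $\kappa\ge c_0(1+\nu)^2$, capture requires $\Omega(\kappa^{2/3}(1+\nu)^{-1/3})$ evaluations. For randomized methods the bound holds up to a factor $\log^2\kappa$ (Theorem 1).
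3. In the plane, a deterministic descent method attains this bound (Theorem 2).

To our knowledge, these are the first tight bounds for this problem. They show that, in the plane, staying in a basin is polynomially harder than minimizing a globally PL function.

Several ingredients are borrowed. Hiding a rise between evaluation points is the device of [4] and [10, §3]. The narrow channel that runs against the visible slope is due to Vavasis [11]. Its randomization by unpredictable paths [1, 5] follows Bubeck and Mikulincer [3]. The last phase of our method adapts the trapping schemes of [3, 6]. The new ingredients are a folded wall with a hidden gate, which prevents a method from skipping a channel, and a matching procedure that certifies membership in the region.

Section 2 states the problem, and Section 3 proves the lower bounds. Section 4 describes the method, Section 5 analyzes it, and Section 6 concludes.

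## 2 Problem Formulation

We consider $F:\mathbb R^n\to\mathbb R$ with gradient $\dot F$, under two assumptions. All norms are Euclidean, and $\lesssim$ hides absolute constants.

**Assumption 1.** $F$ is bounded below.

**Assumption 2.** $\dot F$ is $L$-Lipschitz on $\mathbb R^n$.

Assumption 2 is stronger than the local Lipschitz continuity used in [10], so our hard examples also belong to the class studied there.

**Definition 1** ([10, §6]). Let $C$ be compact and $\underline F=\min_CF$. The set $C$ is an *isolated, local PL region* with constant $\mu>0$ and size $R>0$ if

1. $\|\dot F(\theta)\|^2\ge\mu(F(\theta)-\underline F)$ for all $\theta\in C$, and
2. $F(\theta)>\max_CF$ whenever $\theta\notin C$ and $\operatorname{dist}(\theta,C)\le R$.

We call $F(\theta)-\underline F$ the *gap* at $\theta$.

**Definition 2.** An instance of the *capture problem* with parameters $(L,\mu,\Delta,R)$ consists of a function satisfying Assumptions 1 and 2, a region $C$ as in Definition 1, and a point $\theta_0\in C$ with gap at most $\Delta$. A *solution* is a point of $C$ with gap at most $\Delta/2$.

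A method is given $\theta_0$ and the four parameters. It may evaluate the pair $(F,\dot F)$ at adaptively chosen points, inside or outside $C$. Its cost is its worst-case number of evaluations. A deterministic method must solve every instance. A randomized method must solve each instance with probability at least $2/3$.

**Remark 1.** Rescaling the argument and the values of $F$ preserves
$$\kappa=L/\mu\qquad\text{and}\qquad\nu=R\sqrt{L/\Delta},$$
and it can give $L$ and $\Delta$ any positive values. Hence the optimal cost depends only on $n$, $\kappa$ and $\nu$. It is nondecreasing in $\kappa$ and nonincreasing in $\nu$.

## 3 Anti-Capture Results

All of our examples use the building block
$$s(t)=\begin{cases}0&t\le0,\\ 2t^2&0\le t\le1/2,\\ 1-2(1-t)^2&1/2\le t\le1,\\ 1&t\ge1.\end{cases}$$
It satisfies $0\le s'\le2$ and $\int_0^1s=1/2$, and $s'$ is $4$-Lipschitz.

### 3.1 Capture without a Lipschitz Bound

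In this subsection only, the method has no bound on $L$, and objective and gradient evaluations are counted separately.

**Proposition 1.** Let $F_0(\theta)=\|\theta\|^2/2$ and $\theta_0=(1,0,\dots,0)$. Suppose that a deterministic method accepts a point $\hat\theta$ with $F_0(\hat\theta)\le1/4$ after $N$ objective evaluations and finitely many gradient evaluations. Let $0<R<1/(4N+4)$. Then there are a function $F\ge0$ with Lipschitz gradient, and an isolated, local PL region $C\ni\theta_0$ with constant $2$ and size $R$, such that the method accepts $\hat\theta$ on $F$ and $\hat\theta\notin C$.

*Proof.* Write $x$ for the first coordinate. Some open subinterval of $(3/4,1)$ of length greater than $R$ contains the $x$-coordinate of no objective evaluation. Inside it, choose intervals $[a-\epsilon,a]$ and $[b,b+\epsilon]$, with $b-a>R$, that contain the $x$-coordinate of no gradient evaluation. Define
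$$F(\theta)=F_0(\theta)+2\,s\Big(\frac{x-a+\epsilon}{\epsilon}\Big)\,s\Big(\frac{b+\epsilon-x}{\epsilon}\Big),\qquad C=\{x\ge b,\ F\le1/2\}.$$
The method receives the same answers on $F$ as on $F_0$. Also $\hat\theta\notin C$, because $\|\hat\theta\|<3/4$.

The set $C$ lies in the half-space $x\ge b+\epsilon/2$, where $F$ is $1$-strongly convex. This gives the PL inequality with constant $2$. Every point outside $C$ with $F\le1/2$ has $x<a$, which gives size $R$. ∎

Thus no deterministic tuning of the method in [10] gives capture at every size. Moreover, to guarantee capture at size $R$ on this example, the objective must be evaluated about once per distance $R$ traveled, as the radius trigger of [10] prescribes.

### 3.2 Objective Function Construction

Our hard function is a chain of stages in the plane. Each stage is crossed by a high wall, folded like two interlocking combs. Left of the wall, the visible slope leads away from the wall, while a narrow channel descends toward it. In an *open* stage, the channel passes through a small gate. In a *closed* stage, there is no gate and the channel ends at a minimizer. To tell the two apart, a method must either track the channel or search the wall.

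Fix integers $g\ge400$ and $T\ge2g$, the scales of the gate width and the wall thickness. Put
$$K=gT,\qquad\sigma=1/K,\qquad S=\lfloor g^2/22\rfloor.$$
A stage has local coordinates $(x,y)\in[0,10K]\times\mathbb R$.

**Fixed components.** Define
$$b(x)=s(x/K)-s(x/K-2),\qquad V(y)=\frac{\sigma}{12}\int_0^{|y|}\min\{t,1,(3K-t)_+\}\,dt,$$
$$d(x)=8\sigma\int_0^xs(t/K-1)\,dt,$$
$$Z(x,y)=-3+3s(x/K-7)+3s(x/K-9)-2\cos\frac{\pi y}{6T},$$
$$\beta(Z)=s(1/2-Z),\qquad\omega(Z)=s(2-2|Z|),\qquad\varphi(u)=1-s(|u|).$$
The product $bV$ funnels the landscape toward the start of the channel, and $d$ is the channel's depth. The wall occupies $|Z|<1$, and its top is $|Z|\le1/2$. We record that
$$|b'|V\le\sigma/2,\qquad 0\le d\le68,\qquad 0\le d'\le8\sigma,\qquad Z_x\ge0,\qquad\|\nabla Z\|\le2/T.\tag{1}$$
For $x\ge2K$ we also have $d\ge4$ and $d'=8\sigma$.

**Teeth, lanes and slots.** A *tooth* is an integer $i$ such that $y_i=12Ti$ satisfies $|y_i|\le K-6T$. Its *lanes* are the integers $\lambda$ with $|\lambda-y_i|\le T$. Its *slots* are the parallelograms
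$$\{-2T\le y-y_i\le6T,\ |v|\le g\},\qquad v=y-y_i-x+\alpha,$$
where $\alpha=8K+3T+3gl$ for an integer $0\le l\le T/4$. The slots are pairwise disjoint and lie in $[8K,9K]\times[-K,K]$. There are at least $g/7$ teeth, each with at least $T/4$ slots. In total there are at least $2K/7$ lanes and $K/28$ slots.

**Routes.** A *route* is a $C^1$ function $p:[0,7K]\to[-K,K]$ such that $p=0$ on $[0,3K]$, $p'(7K)=0$, $|p'|\le2$, and $p'$ is $8$-Lipschitz.

**Closed stages.** A closed stage is specified by a route, which we extend as a constant. We set $\chi(x)=s(7K-x)$ and $\Gamma\equiv1$.

**Open stages.** An open stage is specified by a route that ends in a lane $\lambda$ of a tooth $i$, and a slot $\alpha$ of that tooth. With $x_0=\alpha+\lambda-y_i$, extend the route by
$$p(x)=\lambda+\int_{7K}^xs(t-x_0+1/2)\,dt\qquad(x\ge7K).$$
It follows the lane up to $x_0-1/2$, and the diagonal $v=0$ from $x_0+1/2$ on. Let $\chi$ be the indicator of $x<\alpha+5T$. The *gate* is
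$$D=\{2T\le y-y_i\le4T,\ |v|\le g\}.$$
Set $\Gamma=s(|v|/g)$ on $D$ and $\Gamma=1$ elsewhere. On $D$,
$$y-p(x)=v,\qquad\chi=1,\qquad Z_x=0,\qquad Z_y\ge0.\tag{2}$$
The slot contains the gate. It also contains the part of the channel $\{\chi>0,\ |y-p(x)|\le1\}$ with $x\ge x_0-1/2$. In a closed stage we take $D=\emptyset$.

**The objective.** A stage of either kind has the nonnegative function
$$f=b(x)V(y)+d(x)\,\beta(Z)\big[1-\chi(x)\varphi(y-p(x))\big]+g^2\omega(Z)\,\Gamma.$$
Take stages $f_1,\dots,f_S$, of which the last is closed, and extend each by zero outside its strip. Define
$$F(x,y)=a(x)+g^2s\Big(\frac{|y|-2K}{g}\Big)+\sum_{j=1}^Sf_j\big(x-10K(j-1),y\big),\tag{3}$$
where $a(x)=-\sigma\int_0^xs(10KS+1-t)\,dt$. Then $a(x)=-\sigma x$ for $x\le10KS$, and $F\ge a\ge-10S-1\ge-g^2/2$. The starting point is $\theta_0=0$, where $F=0$.

**Lemma 1.** The gradient of (3) is $L_0$-Lipschitz for an absolute constant $L_0\ge2$.

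*Proof.* On a stage, each of $b$, $V$, $d$, $\beta(Z)$, $\varphi(y-p(x))$ and the closed-stage $\chi$ is bounded and has a bounded, Lipschitz gradient, with absolute constants. The functions $\omega(Z)$, $s(|v|/g)$ and $s((|y|-2K)/g)$ are bounded by one. Their gradients are $O(1/g)$ and $O(1/g^2)$-Lipschitz, which offsets the factor $g^2$. Also, $a'$ is $2$-Lipschitz.

It remains to check that $F$ is $C^1$ across the finitely many seams.

- At $x=0$ we have $b=b'=d=d'=0$ and $Z\le-1$. At $x=10K$ we have $b=b'=0$ and $Z\ge1$. So $f$ and $\nabla f$ vanish on both lines.
- On the horizontal sides of $D$ we have $|Z|=1$, so $\omega(Z)$ and its gradient vanish. On the slanted sides, $\Gamma-1$ and its gradient vanish.
- Where the channel meets the jump of $\chi$, we have $|y-y_i-5T|\le1$ and $Z\ge1$. So $\beta(Z)$ vanishes nearby. ∎

The next lemma shows that the walls and channels create no unwanted stationary points at or below the starting level. The *pit* of a closed stage is the set where $7K-1<x<7K-1/2$ and $|y-p(x)|<1/2$.

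**Lemma 2.** If a point of a stage has $F\le0$ and $\|\dot F\|<\sigma/100$, then the stage is closed and the point lies in its pit.

*Proof.* Since $F\le0$, we have $|y|<2K+g$. Write $u=y-p(x)$ and $\partial=\partial_x+p'(x)\partial_y$. Then $\partial u=0$ and $|\partial F|\le\sqrt5\,\|\dot F\|$. By (2), $\partial\Gamma=0$ and $\partial Z\ge0$ on $D$. The second term of (3) vanishes on the gate and on the channel. We rule out the first four of the following five cases.

*Case 1: $x\le2K$.* Here $p=0$ and $Z\le-1$. If $x\le K$, then $F_x=-\sigma+b'V\le-\sigma/2$. Otherwise $b=1$. For $|y|\le1/8$ we then have $F_x\le-\sigma+16\sigma y^2\le-3\sigma/4$. For $|y|>1/8$, every term is nondecreasing in $|y|$, so $|F_y|\ge|V'|\ge\sigma/96$.

*Case 2: $Z\ge1/2$.* Here $b=\beta=\beta'=0$ and $\omega'\le0$. Hence $F_x\le-\sigma$ outside $D$, and $\partial F\le-\sigma$ on $D$.

*Case 3: $|Z|<1/2$.* Here $\omega=1$, so $F\le0$ forces $\Gamma\le1/2$. The point therefore lies in $D$ with $|u|\le g/2$, where
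$$F=a+d\,\beta(Z)\,s(|u|)+2u^2.$$
If $|u|\le1/8$, then $\beta'\le0$ gives $\partial F\le-\sigma+16\sigma u^2\le-3\sigma/4$. Otherwise, (1) and $s(|u|)\le2|u|$ give $|F_y|\ge4|u|-544|u|/T\ge3/8$.

*Case 4: $x>2K$, $Z\le-1/2$ and $\chi\varphi(u)=0$.* Here $\beta=1$, $\omega'\ge0$, and the gradient of $\chi\varphi(u)$ vanishes. Hence $F_x\ge-\sigma-\sigma/2+8\sigma$ outside $D$, and $\partial F\ge7\sigma$ on $D$.

*Case 5: $x>2K$, $Z\le-1/2$ and $\chi\varphi(u)>0$.* Let $E=bV+g^2\omega(Z)\Gamma$. Its first term is present only for $x\le3K$, where $p=0$ and $b'\le0$. A point in this case either has $Z\le-1$, where the second term and its gradient vanish, or lies in $D$, where that term equals $2u^2\omega(Z)$. Since $0\le\omega'\le4$, (1) and (2) give
$$-\sigma/2\le\partial E\le u^2,\qquad\operatorname{sign}(u)\,E_y\ge-u^2.$$
With $W=1-\chi\varphi(u)$, it follows that
$$\partial F=-\sigma+8\sigma W-d\chi'\varphi+\partial E,\qquad|F_y|\ge d\,\chi\,s'(|u|)-u^2.$$
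If $W\ge1/2$, then $\chi'\le0$ gives $\partial F\ge2\sigma$, which is impossible. So $\chi>1/2$ and $|u|<1/2$, and therefore
$$|F_y|\ge7|u|.\tag{4}$$
In particular, $|u|\le\sigma/700$. If $\chi=1$, then $\partial F\le-\sigma+16\sigma u^2+u^2\le-\sigma/2$, which is again impossible. Hence $1/2<\chi<1$, and the point lies in the pit of a closed stage. ∎

Let $j$ be the first closed stage. Let $C$ consist of the points with $F\le0$ that lie either left of stage $j$, or in stage $j$ with $Z\le0$.

**Lemma 3.** The triple $(F,C,0)$ is an instance of the capture problem with parameters $(L_0,\mu_0,10S,T/2)$, where $\mu_0\gtrsim(gK)^{-2}$.

*Proof.* The set $C$ is closed, contains the origin, and lies in $[0,10KS]\times[-3K,3K]$. On it, $-10S\le F\le0$.

*Isolation.* Extend the function $Z$ of stage $j$ to the plane by its formula. That stage has no gate, so $F>0$ wherever $|Z|\le1/2$. Hence $Z<-1/2$ on $C$, and $Z>1/2$ at every other point with $F\le0$. By (1), such a point is more than $T/2$ from $C$.

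*The PL inequality.* Where $\|\dot F\|\ge\sigma/100$, the inequality holds with constant $\sigma^2/(10^5S)$. By Lemma 2, every other point of $C$ lies in the pit of stage $j$ and satisfies (4). With $t=x-7K+1\in(0,1/2)$, in the pit we have
$$F=e(t)+2d\,(1-2t^2)u^2,\qquad e(t)=a+2d\,t^2.$$
Here $e''\ge16$ and $e'(0)<0<e'(1/2)$. Let $e^*$ be the minimum of $e$ on $[0,1/2]$. Since $|\partial F-e'(t)|\lesssim u^2$, (4) gives $|u|+|e'(t)|\lesssim\|\dot F\|$. Thus
$$0\le F-e^*\le e'(t)^2/32+136u^2\lesssim\|\dot F\|^2.\tag{5}$$
By isolation, a minimizer of $F$ over $C$ is a stationary point. Applying (5) there shows that $\underline F=e^*$. So (5) is the PL inequality at the remaining points. ∎

Call (3) an *open objective* if only its last stage is closed. Its *$j$-th twin* is obtained by closing stage $j$ and keeping the route of that stage.

**Lemma 4.** For $j\le S/4$, no point solves both an open objective and its $j$-th twin.

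*Proof.* A solution for the twin has first coordinate at most $10Kj$. There the open objective is at least $-10j\ge-2.5S$. The region of the open objective contains $(10K(S-1),0)$, where the value is $-10(S-1)$. So the gap is at least $7.5S-10>5S$. ∎

### 3.3 Hiding the State of a Stage

We first show that $K/100$ deterministic evaluations cannot decide whether a stage is open.

**Lemma 5.** Let $q=\lfloor K/100\rfloor$. There is a rule for answering up to $q$ adaptive evaluations in a stage such that, afterward, some open stage and the closed stage with the same route both agree with every answer.

*Proof.* We use routes given by integers $p_0=0,p_1,\dots,p_{4K}$ in $[-K,K]$ with $|p_k-p_{k-1}|\le1$, through
$$p(3K+k-1+\tau)=p_{k-1}+(p_k-p_{k-1})s(\tau),\qquad0\le\tau\le1.$$
An evaluation at $(x,y)$ with $3K\le x<7K$ belongs to *column* $k=\lfloor x-3K\rfloor+1$. It *forbids* the at most five values of $p_k$ within distance $2$ of $y$. A route that avoids these values has $|y-p(x)|>1$. Let $n(k,k']$ be five times the number of evaluations so far in columns $k+1,\dots,k'$.

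The rule maintains a committed prefix $p_0,\dots,p_t$, starting from $t=0$, such that
$$t\le n(0,t],\qquad n(t,t+k]<k\quad\text{for all }k\ge1.\tag{6}$$
In particular, $t\le5q$. Evaluations with $x<3K+t$ are answered from the prefix. All others are answered as if $\chi=0$ and $\Gamma=1$.

Let $A_k$ be the set of values of $p_{t+k}$ that can be reached from the prefix without using a forbidden value in a later column. A nonempty proper subset of the $2K+1$ possible values has a neighbor outside it. By induction on $k$ and (6),
$$|A_k|\ge\min\{2K+1,k+1\}-n(t,t+k]\ge1.\tag{7}$$

Suppose that a new evaluation violates (6). Take the largest $k$ with $n(t,t+k]\ge k$, counting the new evaluation. That evaluation lies in one of these $k$ columns. By (7), applied to the earlier evaluations, we can extend the prefix by $k$ columns while avoiding the values that they forbid. We then answer the new evaluation from the extended prefix. The first part of (6) holds by the choice of $k$, and the second by its maximality.

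After at most $q$ evaluations, discard three kinds of lanes.

- At most $5q$ lanes cannot be reached at column $4K$, by (7).
- At most $3q$ lanes are within distance $1$ of the $y$-coordinate of an evaluation with $x\ge7K$.
- At most $(4q/T)(2T+1)\le12q$ lanes belong to a tooth with an evaluation in every slot.

Since $20q<2K/7$, some lane remains. Extend the prefix to that lane while avoiding forbidden values, and choose a slot of its tooth that contains no evaluation. The resulting open and closed stages agree with every answer. ∎

For randomized methods, we draw an open stage as follows. Choose $m=2^J\in(K/8,K/4]$. With independent $U_{k,l}$ uniform on $[-1,1]$, let
$$P(\xi)=\frac1J\sum_{k=0}^{J-1}\ \sum_{0\le l<2m/2^k}2^kU_{k,l}\,s(\xi/2^k-l).$$
Then $|P|\le2m$ and $|P'|\le2$, the derivative $P'$ is $8$-Lipschitz, and $P$ is constant after $2m$. Independently, draw a uniform lane $\lambda$ and a uniform slot of its tooth. Use the route
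$$\tilde p(3K+\xi)=(1-w)P(\xi)+w\lambda,\qquad w=s\Big(\frac{\xi-K}{2K}\Big).$$
This formula defines $\tilde p$ on the whole stage, with $\tilde p=\lambda$ for $x\ge6K$. The open stage and its closed version give the same answers outside
$$B=\{x\ge7K-1,\ |y-\lambda|\le1\}\cup\text{the slot}.$$

**Lemma 6.** Draw stage $j$ in this way, independently of the other stages. If a randomized method of finite cost makes $q_j$ evaluations in this stage, then
$$\mathbb P(\text{it evaluates in }B)\lesssim\frac{\log^2K}{K}\,\mathbb E[q_j].$$

*Proof.* Write $\xi=x-3K$. For an integer $0\le t<m$, let
$$B_t=\{\xi>t,\ |y-\tilde p(x)|\le1\}\cup\text{the slot},$$
so that $B\subseteq B_t$. Let $\mathcal F_t$ be generated by the method's randomness, the other stages, and the $U_{k,l}$ with $2^kl<t$. We claim that every fixed point $z$ of the stage satisfies
$$\mathbb P(z\in B_t\mid\mathcal F_t)\le\pi_t(z):=\mathbf 1_{\xi>t}\min\Big\{1,\frac{4J}{\xi-t}\Big\}+\frac{100J}{K}.\tag{8}$$
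The slot contributes at most $28/K$. The claim is then immediate for $\xi<t+1$, and three cases remain.

- If $t+1\le\xi\le2m$, then $[t,\xi]$ contains a whole interval $[2^kl,2^k(l+1)]$ with $0\le k<J$ and $2^k\ge(\xi-t)/4$. Its summand in $P(\xi)$ is uniform on $[-2^k/J,2^k/J]$, and it is independent of $\mathcal F_t$ and of the other summands. So the channel contributes at most $4J/(\xi-t)$.
- If $\xi>2m$ and $w\le1/2$, the same argument on $[t,2m]$ gives at most $8J/m\le64J/K$.
- If $w>1/2$, then given $P$, at most five lanes put $z$ in the channel. This gives at most $18/K$.

This proves (8).

Now condition on $\mathcal F_t$. Simulate the method, answering evaluations in the stage with $\xi>t$ as if there were no channel and no gate. This gives an $\mathcal F_t$-measurable list $z_1,\dots,z_I$ of points of the stage. The true run follows this list up to and including its first evaluation in $B_t$.

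Put $\Pi_i=\sum_{l\le i}\pi_t(z_l)$. The true run meets $B_t$ with conditional probability at most $\min\{1,\Pi_I\}$. It reaches $z_i$ with conditional probability at least $(1-\Pi_{i-1})_+$. Moreover,
$$\sum_i\pi_t(z_i)(1-\Pi_{i-1})_+\ge\int_0^{\Pi_I}(1-\tau)_+\,d\tau\ge\tfrac12\min\{1,\Pi_I\}.$$
Hence the probability of meeting $B$ is at most $2\,\mathbb E\sum_z\pi_t(z)$, where the sum runs over the true evaluations in the stage. To finish, average over $t$ and use $\sum_{t<m}\pi_t(z)\lesssim\log^2K$. ∎

### 3.4 Lower Bound for the Capture Problem

**Theorem 1.** There are absolute constants $c_0,c>0$ with the following property. Let $n\ge2$ and $\kappa\ge c_0(1+\nu)^2$. Every deterministic method for the capture problem has cost at least
$$c\,\frac{\kappa^{2/3}}{(1+\nu)^{1/3}}.$$
Every randomized method has cost at least this quantity divided by $\log^2\kappa$.

*Proof.* First let $n=2$, and consider a method of cost $N$ for the parameters of Lemma 3.

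*Deterministic methods.* Fix the last stage in advance. In each other stage, answer the first $q$ evaluations by Lemma 5. If a further evaluation arrives in that stage, fix the open stage that the lemma provides and answer from it.

If $N<(q+1)\lfloor S/4\rfloor$, some stage $j\le S/4$ receives at most $q$ evaluations. The whole run is then consistent with an open objective and with its $j$-th twin, contrary to Lemma 4. Thus $N\gtrsim SK$.

*Randomized methods.* Draw stages $1,\dots,S-1$ independently as in Lemma 6. Some $j\le S/4$ has $\mathbb E[q_j]\le N/\lfloor S/4\rfloor$. Run the method with the same randomness on the open objective and on its $j$-th twin. With probability at least $1/3$, both runs succeed. By Lemma 4 they then differ, so the first run evaluates in $B$. Lemma 6 gives $N\gtrsim SK/\log^2K$.

*Choice of parameters.* Let $M=2+\lfloor\nu\rfloor$ and $T=Mg$. The instances have relative size
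$$(T/2)\sqrt{L_0/(10S)}\ge T/g\ge\nu,$$
and condition number at most $c_1M^2g^6$ for an absolute constant $c_1\ge1$. Choose $g=\lfloor(\kappa/(c_1M^2))^{1/6}\rfloor$, which is at least $400$ if $c_0$ is large enough. Then $K\le\kappa$ and
$$SK\gtrsim Mg^4\gtrsim\kappa^{2/3}M^{-1/3}.$$
Remark 1 completes the proof for $n=2$.

*Higher dimensions.* Use $F(z)+\|\zeta\|^2/2$ with $\zeta\in\mathbb R^{n-2}$, and the region $\{z\in C,\ F(z)+\|\zeta\|^2/2\le0\}$. We may take $\mu_0\le2$, so the parameters are unchanged. Evaluations can be simulated in the plane, and solutions project to solutions. ∎

## 4 Algorithm Design

We now give a method that attains the bound for $n=2$. It has three components: a certificate of membership in $C$, a long step among certified points, and a final trapping phase.

By Remark 1, we take $L=\Delta=1$, so that $\mu=1/\kappa$ and $R=\nu$. Put $\gamma=1/(2\sqrt\kappa)$.

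A *$\delta$-net* of a segment is a smallest set of equally spaced points on it that includes both endpoints and has spacing at most $\delta$. For $\eta>0$, we say that $z$ is *$\eta$-below* $\psi$ if
$$F(z)\le F(\psi)-\eta\|z-\psi\|.$$
This relation is reflexive and transitive.

### 4.1 Certifying Membership in the Region

Let $\theta$ be the current iterate, and define
$$h=F(\theta_0)-F(\theta),\qquad\ell=\max\{\nu,\sqrt h\},\qquad r=2\min\Big\{\frac h\gamma,\Big(\frac{\ell^2h}{\gamma}\Big)^{1/3}\Big\}.\tag{9}$$
Call a point *low* if its value is at most $F(\theta_0)-h/2$. We will show that a jump of length $\ell$ between low points cannot leave $C$. The radius $r$ balances the cost of the certificate against the cost of finding a step.

Let $Q$ be the closed square of side $2r$ centered at $\theta$. Divide it into $\lceil4r/\ell\rceil^2$ equal closed square cells, and evaluate $F$ on a $\sqrt h$-net of every cell edge. An edge is *passable* if its net contains a low point. Fix a cell that contains $\theta$. The *certified set* $A$ is the union of the cells that can be reached from this cell across passable edges.

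### 4.2 Long Steps

**Algorithm 1.**

1. Accept $\theta=\theta_0-\dot F(\theta_0)$. If $F(\theta_0)-F(\theta)<\gamma^2/2$, return $\theta$.
2. Compute $h$, $\ell$, $r$, $Q$ and $A$ as in Section 4.1.
3. Evaluate $F$ on a $\sqrt{\gamma r}$-net of each side of $Q$. If a net point in $A$ is $(\gamma/4)$-below $\theta$, accept it as the new $\theta$ and go to Step 2.
4. Otherwise, return the output of Algorithm 2.

We call one execution of Steps 2 and 3 a *round*.

### 4.3 The Trapping Phase

When no long step is found, we shrink the square by the two-cut scheme of [3, 6], restricted to $A$.

**Algorithm 2.** Set $Q_0=Q$, $\psi_0=\theta$ and $\eta_0=\gamma/2$. For $t=0,1,\dots$:

1. Let $w_t$ be the length of a longest side of $Q_t$. If $w_t<6\gamma$, return $\psi_t$.
2. Take the two segments perpendicular to that side that cut $Q_t$ into thirds. Evaluate $F$ on a $\delta_t$-net of each, where $\delta_t^2=\gamma w_t/(6(t+1)^2)$.
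3. Among $\psi_t$ and the net points in $A$ that are $\eta_t$-below $\psi_t$, accept one with the least value as $\psi_{t+1}$.
4. Take the cut farther from $\psi_{t+1}$, breaking ties arbitrarily. Remove the outer third beyond it to obtain $Q_{t+1}$. Set $\eta_{t+1}=\eta_t+\gamma/(4(t+1)^2)$.

## 5 Capture and Rate of Convergence

We assume $\kappa\ge256$, so that $\gamma\le1/32$. The analysis has three steps.

1. We show that the certificate is correct and that descent paths in $Q$ cannot leave it (Lemmas 7 and 8).
2. We show that a round without a long step leads to a solution (Lemmas 9 and 10).
3. We add up the costs of the rounds (Theorem 2).

### 5.1 Validity of the Certificate

**Lemma 7.** Let $\psi\in C$.

(a) A path that starts in $C$ and satisfies $F\le\max_CF$ stays in $C$.

(b) The point $\psi-\dot F(\psi)$ lies in $C$ and has value at most $F(\psi)-\|\dot F(\psi)\|^2/2$. Hence $\|\dot F(\psi)\|^2\le2(F(\psi)-\underline F)$.

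(c) If the gap at $\psi$ exceeds $1/4$, there is a path in $C$ from $\psi$ to a point with gap $1/4$, all of whose points are $\gamma$-below $\psi$.

*Proof.* By Definition 1, $C$ is both closed and relatively open in $\{F\le\max_CF\}$. This gives (a). The descent inequality along the step, together with (a), gives (b).

For (c), follow the gradient flow, which stays in $C$ by (a). While the gap is at least $1/4$, the PL inequality gives $\|\dot F\|\ge\gamma$. So $F$ falls by at least $\gamma^2$ per unit time and by at least $\gamma$ per unit length. ∎

**Lemma 8.** Suppose that $\theta\in C$ and $h>0$.

(a) Every low point of $A$ lies in $C$.

(b) If $z\in A$ and $F(z)\le F(\theta)$, then $A$ contains a neighborhood of $z$ in $Q$. Consequently, a path in $Q$ that starts in $A$ and satisfies $F\le F(\theta)$ stays in $A$.

*Proof.* (a) Take two low points at distance at most $\ell$, one of which lies in $C$. If their distance is at most $\nu$, the other lies in $C$ by Definition 1. If it is at most $\sqrt h$, then $F\le F(\theta_0)-h/2+h/8$ on the segment between them, and Lemma 7(a) applies. Each cell has diameter less than $\ell$. The claim follows by induction along a chain of passable edges, starting from the low point $\theta$.

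(b) A minimizer of $F$ on an edge is an endpoint or has zero derivative along the edge. So the minimum over the net exceeds the minimum over the edge by at most $h/8$. Every edge through $z$ is therefore passable, and every cell containing $z$ belongs to $A$. Since $A$ is also closed, the statement about paths follows. ∎

### 5.2 Analysis of the Trapping Phase

**Lemma 9.** In the setting of Lemma 8, let $F(\psi)\le F(\theta)$ and $0<\eta\le\gamma\le\varrho$. Let $I\subset Q$ be a segment at distance at least $\varrho$ from $\psi$. Suppose that no point of its $\delta$-net that lies in $A$ is $\eta$-below $\psi$. Then no point of $I\cap A$ is $(\eta+\delta^2/(4\varrho))$-below $\psi$.

*Proof.* Let $\Phi(z)=F(z)+\eta\|z-\psi\|-F(\psi)$. Its derivative along $I$ is $2$-Lipschitz. If the conclusion fails, a minimizer $z$ of $\Phi$ on $I\cap A$ has $\Phi(z)\le-\delta^2/4$. By hypothesis, $z$ is not an endpoint of $I$. By Lemma 8(b), it is a local minimizer of $\Phi$ on $I$, so the derivative vanishes there.

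Hence $\Phi\le0$ on the segment from $z$ to the nearest net point. By Lemma 8(b), this segment lies in $A$. That net point is then in $A$ and $\eta$-below $\psi$, a contradiction. ∎

Every round has $h\ge\gamma^2/2$, so (9) gives $r\ge\gamma$.

**Lemma 10.** If Algorithm 2 is called with $\theta\in C$, then its accepted points lie in $C$, and it returns a solution after $O(\sqrt{r/\gamma})$ evaluations.

*Proof.* Each $\psi_t$ lies in $A\cap Q_t$ and has value at most $F(\theta)$. So $\psi_t\in C$ by Lemma 8(a). Also, $\eta_t\le\gamma/2+\pi^2\gamma/24<\gamma$. We claim that
$$\text{no point of }A\text{ on the boundary of }Q_t\text{ is }\eta_t\text{-below }\psi_t.\tag{10}$$
For $t=0$, this follows from the failure of Step 3 of Algorithm 1 and Lemma 9 with $\varrho=r$.

Suppose that (10) holds at $t$. By transitivity, it also holds with $\psi_{t+1}$ in place of $\psi_t$. By transitivity and the minimality of $F(\psi_{t+1})$, no other net point in $A$ is $\eta_t$-below $\psi_{t+1}$. The chosen cut is at distance at least $w_t/6\ge\gamma$ from $\psi_{t+1}$. Applying Lemma 9 to it with $\varrho=w_t/6$ proves (10) at $t+1$.

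Let $\psi_t$ be the returned point, and suppose that its gap exceeds $1/4$. The path of Lemma 7(c) stays in $A$ as long as it stays in $Q_t$. By (10), it cannot reach the boundary of $Q_t$. It therefore ends within distance $9\gamma$ of $\psi_t$, at a point with gap $1/4$. By Lemma 7(b), the gradient there has norm at most $1/\sqrt2$. Hence
$$F(\psi_t)-\underline F\le\frac14+\frac{9\gamma}{\sqrt2}+\frac{(9\gamma)^2}{2}<\frac12.$$

Finally, step $t$ costs $O((t+1)\sqrt{w_t/\gamma})$ evaluations, and $w_t=2r(2/3)^{\lfloor t/2\rfloor}$. These costs sum to $O(\sqrt{r/\gamma})$. ∎

### 5.3 The Optimal Rate

**Theorem 2.** Let $n=2$ and $\kappa\ge256$. Algorithm 1 solves the capture problem at cost
$$O\Big(\kappa^{1/2}+\frac{\kappa^{2/3}}{(1+\nu)^{1/3}}\Big).$$
Its accepted points all lie in $C$ and have nonincreasing values. When run with $\nu=0$, it has these properties for regions of every positive size.

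*Proof.* The first accepted point lies in $C$ by Lemma 7(b), and the later ones do by Lemma 8(a). If the method returns in Step 1, then $\|\dot F(\theta_0)\|<\gamma$, so the gap is already below $1/4$. If it returns in Step 4, Lemma 10 applies. These arguments remain valid when $\nu$ is replaced by $0$ in (9). It remains to count evaluations.

By (9), $h\ge\gamma r/2$ and $\ell^2h\ge\gamma r^3/8$. Since $\ell\ge\sqrt h$ and $r\ge\gamma$, the cost of a certificate is at most a constant times
$$\Big(1+\frac r\ell\Big)\Big(1+\frac r{\sqrt h}\Big)\le1+\frac{2r}{\sqrt h}+\frac{r^2}{\ell\sqrt h}\lesssim\sqrt{\frac r\gamma}.$$
Step 3 and the single call to Algorithm 2 obey the same bound.

Every round but the last increases $h$ by at least $\gamma r/4$, and $h\le1$ throughout. Regard $r$ as a function of $h$. It is nondecreasing, with $r(2h)\le2r(h)$ and $r(h)\le2h/\gamma$. So for $H\in\{1,\frac12,\frac14,\dots\}$ there are $O(H/(\gamma r(H)))$ rounds with $h\in(H/2,H]$. Using $\max\{\nu,\sqrt H\}\ge\sqrt H\max\{\nu,1\}$, their total cost is at most a constant times
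$$\frac{H}{\gamma^{3/2}\,r(H)^{1/2}}\lesssim\frac{H^{1/2}}{\gamma}+\frac{H^{2/3}}{\gamma^{4/3}(1+\nu)^{1/3}}.$$
Summing over $H$ proves the theorem. ∎

**Corollary 1.** Let $n=2$, and take $c_0\ge256$ in Theorem 1.

(a) If $\kappa\ge c_0(1+\nu)^2$, the optimal deterministic cost of the capture problem is $\Theta(\kappa^{2/3}(1+\nu)^{-1/3})$.

(b) For large $\kappa$, the optimal deterministic cost over regions of all sizes is $\Theta(\kappa^{2/3})$.

(c) For $\kappa\ge256$ and $0<\epsilon\le1/2$, gap $\epsilon\Delta$ can be reached in a region of any size with $O(\kappa^{2/3}\log(1/\epsilon))$ evaluations, with every accepted point in the region.

*Proof.* In the range of (a), the second term in Theorem 2 dominates the first and matches Theorem 1. For (b), use Theorem 1 with $\nu=1$ and Theorem 2 with $\nu=0$. For (c), restart Algorithm 1 from its output, halving $\Delta$ each time. ∎

Two comments clarify the scope of these results. First, the bounds are tight for one halving of the gap; we do not claim that the dependence on $\epsilon$ in (c) is optimal. Second, Algorithm 1 needs $L$, $\mu$ and $\Delta$, and it relies almost entirely on objective values. Its purpose is to show that Theorem 1 is sharp, and it is not designed for the expensive objectives that motivate [10].

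## 6 Conclusion

We studied how far the local convergence theorem of Varner and Patel extends to isolated PL regions of small size. Without a Lipschitz bound, no deterministic method that minimizes a quadratic is captured at every size. With known constants and $\kappa\ge c_0(1+\nu)^2$, halving the gap inside a planar region has optimal deterministic cost $\Theta(\kappa^{2/3}(1+\nu)^{-1/3})$. The cost thus falls from $\kappa^{2/3}$ to $\kappa^{1/2}$ as the size grows from order $\sqrt{\Delta/L}$ to order $\sqrt{\Delta/\mu}$.

Our analysis leaves open the exact exponent in dimension three, the logarithmic gap for randomized methods, and the least number of objective values with which the planar rate can be attained.
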